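# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR THE TWO-STEP DENSITY ESTIMATOR AT POINTS OF POSITIVE DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hengartner and Matzner-Løber showed that a multiplicative correction of an oversmoothed pilot estimator removes the asymptotic bias of the kernel density estimator and leaves its asymptotic variance unchanged. We give a one-page proof of their central limit theorem, for their bounded, compactly supported kernels and their bandwidths, at every point where the density is positive and locally twice continuously differentiable. The randomness of the pilot is handled by a single second moment computation. Positivity is implicit in the original theorem, and we show that it cannot be dropped.

**Mathematics Subject Classification.** 62G07, 62G20.

**Keywords and phrases.** Kernel density estimation, multiplicative bias correction, oversmoothing, asymptotic normality.

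## Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$, let $K$ be a bounded symmetric probability density with compact support, and write $K_h(u)=h^{-1}K(u/h)$. If $f$ is twice continuously differentiable, $f(x)>0$ and $h=cn^{-1/5}$, then

$$
\sqrt{nh}\left(\frac1n\sum_{j=1}^nK_h(X_j-x)-f(x)\right)\Longrightarrow\mathcal N\left(\frac{c^{5/2}}2\sigma_K^2f''(x),\ f(x)\|K\|_2^2\right),
$$

where $\sigma_K^2=\int u^2K(u)\,\mathrm du$; see Wand and Jones [10]. Unless $f''(x)=0$, the limit is not centered, and the usual confidence intervals cover $f(x)$ too rarely.

One remedy is to multiply a pilot estimator by an estimate of the ratio of $f$ to the pilot. Linton and Nielsen [8] did this in regression. For densities, Hjort and Glad [6] used a parametric pilot, while Jones, Linton and Nielsen [7] used a kernel pilot, one bandwidth for both steps, and four derivatives of $f$. Hengartner and Matzner-Løber [4] found that if the pilot oversmooths, then two derivatives suffice to center the limit, at no cost in variance.

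The hard part of their proof is the control of the pilot, which appears in a denominator and is evaluated at the data from which it was built. They start from the almost sure uniform convergence rate of Stute [9] and split the error into three sums. They then bound two moments of each sum, using inverse moments of multinomial counts and a division of the plane into three regions. We know of no other proof of their theorem. The regression analogue of Hengartner, Matzner-Løber, Rouvière and Burr [5] also relies on uniform convergence of the pilot.

This paper replaces that analysis by a count. Let $h_0$ be the pilot bandwidth and $h_1$ the bandwidth of the correction. Of order $nh_1$ observations enter the correction, and at each of them the pilot has variance of order $1/(nh_0)$. The **sum** of the squared pilot fluctuations over these observations is therefore of order $h_1/h_0$, which tends to zero because the pilot oversmooths. This one bound keeps every denominator away from zero and also makes the total error negligible. The complete proof is in Section 4, and the only limit theorem it uses is Lindeberg's.

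The statement printed in [4] needs two corrections. With the normalization $n^{2/5}$ and $h_1=cn^{-1/5}$, the variance must be divided by $c$. Also, the condition $f(x)>0$, which is used there to pass to the limit in a ratio, must be stated. The Appendix shows that the theorem can fail without it, and plays no part in the main proof.

## 1. Asymptotic unbiasedness of the two-step estimator

### 1.1. The estimator

The pilot and the two-step estimator of [4] are

$$
\widetilde f(x)=\frac1n\sum_{i=1}^nK_{h_0}(X_i-x),\qquad
\widehat f(x)=\frac1n\sum_{j=1}^nK_{h_1}(X_j-x)\frac{\widetilde f(x)}{\widetilde f(X_j)}.
$$

We work under the following assumptions.

**K1.** $K$ is a symmetric probability density with $\kappa=\sup K<\infty$.

**K2.** $K$ is zero outside $[-1,1]$ and bounded away from zero on each compact subinterval of $(-1,1)$.

**F.** $f$ is twice continuously differentiable near $x$, and $f(x)>0$.

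**H.** $h_0\to0$, $\ h_1/h_0\to0$, $\ nh_1\to\infty$ and $nh_1^5=O(1)$.

The kernel conditions are those of [4], whose third condition, that $\|K\|_2$ and $\sigma_K$ be finite, follows from these two. In the main proof, the lower bound in (K2) serves only to give $K(0)>0$, so that $\widehat f$ is well defined.

### 1.2. Limit theorems

As in [4], we compare $\widehat f$ with the estimator that uses the non-random function $\bar f(y)=\mathbb E[\widetilde f(y)]$ as its pilot:

$$
f^*(x)=\frac1n\sum_{j=1}^nK_{h_1}(X_j-x)\frac{\bar f(x)}{\bar f(X_j)}.
$$

**Theorem 1.1.** *Under (K1), (K2), (F) and (H),*

$$
\sqrt{nh_1}\left(\widehat f(x)-f^*(x)\right)=O_p\left(\sqrt{h_1/h_0}\right).
$$

**Lemma 1.2.** *Under the same assumptions, $\sqrt{nh_1}\,(f^*(x)-f(x))\Longrightarrow\mathcal N(0,f(x)\|K\|_2^2)$.*

Both are proved in Section 4. Since $h_1/h_0\to0$, Slutsky's lemma combines them into the main theorem.

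**Theorem 1.3.** *Under (K1), (K2), (F) and (H),*

$$
\sqrt{nh_1}\left(\widehat f(x)-f(x)\right)\Longrightarrow\mathcal N\left(0,f(x)\|K\|_2^2\right).
$$

*In particular, if $h_1=cn^{-1/5}$ and $h_0=cn^{-\alpha}$ with $c>0$ and $0<\alpha<1/5$, then (H) holds and*

$$
n^{2/5}\left(\widehat f(x)-f(x)\right)\Longrightarrow\mathcal N\left(0,c^{-1}f(x)\|K\|_2^2\right).
$$

**Remark 1.** The second display is Theorem 1.3 of [4], with the corrections noted in the Introduction. The first display allows $h_0/h_1$ to diverge arbitrarily slowly. Neither requires any continuity of $K$, or any condition on $f$ away from $x$.

The theorem implies that $\widehat f(x)\to f(x)$ in probability, so Slutsky's lemma also gives the following.

**Corollary 1.4.** *Under (K1), (K2), (F) and (H), if $z$ is the standard normal quantile of order $1-\beta/2$, then the interval $\widehat f(x)\pm z\|K\|_2\big(\widehat f(x)/(nh_1)\big)^{1/2}$ contains $f(x)$ with probability tending to $1-\beta$.*

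## 2. Extensions

The two extensions considered in [4] require only the changes to Section 4 listed here.

### 2.1. Higher order kernels

Keep $K$ in the pilot. In the second step use a bounded kernel $L$ that vanishes outside $[-1,1]$, integrates to one, and has zero moments of orders $1,\dots,s-1$. Suppose that $f(x)>0$ and that $f$ has $s$ continuous derivatives near $x$, and replace the last condition of (H) by $nh_1^{2s+1}=O(1)$. Then the first limit in Theorem 1.3 holds with variance $f(x)\|L\|_2^2$.

Indeed, Proposition 4.1 concerns only the pilot, and the signs of the weights $w_j$ are never used. In (3), Taylor's formula of order $s$ gives a bias $o(h_1^s)$, because $(f/\bar f)^{(s)}\to0$ uniformly near $x$.

### 2.2. Several dimensions

In $\mathbb R^d$, let $K$ be a bounded even density that vanishes outside $[-1,1]^d$ and has $K(0)>0$, and put $K_h(u)=h^{-d}K(u/h)$. Assume (F), $h_0\to0$, $h_1/h_0\to0$, $nh_1^d\to\infty$ and $nh_1^{d+4}=O(1)$. Then the first limit in Theorem 1.3 holds with normalization $(nh_1^d)^{1/2}$.

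In the proof, intervals become cubes, $r''$ becomes a Hessian, and the sum of squares in Proposition 4.1 is $O_p\big((h_1/h_0)^d\big)$.

## 3. Discussion

The comparison with $f^*$ and the observation that $(f/\bar f)''\to0$ come from [4]. The moment calculation in Lemma 1.2 is that of Hjort and Glad [6]; we carry it out in full because the pilot $\bar f$ changes with $n$. Bounding a plug-in error by the Cauchy–Schwarz inequality is routine in semiparametric statistics; see for instance Chernozhukov *et al.* [2].

The simplification lies in Proposition 4.1. The pilot is needed only at $x$ and at the observations within distance $h_1$ of $x$, and over these points even the unnormalized sum of its squared fluctuations tends to zero. So no supremum over an interval is taken, no expectation of a reciprocal is computed, and the dependence between the pilot values at different observations never enters.

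The representation theorem of [4] is stated for more general pairs of bandwidths, with remainder $O_p\big((\log n/(nh_0))^{1/2}\big)$. Theorem 1.1 treats only the oversmoothed case, which is all that the central limit theorem needs, and there it removes the logarithm.

## 4. Asymptotics: proofs of Theorem 1.1 and Lemma 1.2

Take $x=0$ and write $h=h_1$, $b=h_0$. Let

$$
I=[-h,h],\qquad J=\{j:X_j\in I\},\qquad p=\mathbb P(X_1\in I).
$$

For $j\in J$ define

$$
w_j=\frac{K(X_j/h)}{\sqrt{nh}}\,\frac{\bar f(0)}{\bar f(X_j)},\qquad
R_j=\frac{\widetilde f(0)/\bar f(0)}{\widetilde f(X_j)/\bar f(X_j)},
$$

and let $w_j=0$ for $j\notin J$. Then

$$
\sqrt{nh}\,f^*(0)=\sum_{j=1}^n w_j,\qquad \sqrt{nh}\,\widehat f(0)=\sum_{j\in J}w_jR_j. \tag{1}
$$

**Proposition 4.1.** *Assume (K1), (K2) and $m=\inf_I\bar f>0$, and put $\eta=\kappa/(nbm)$. If $\eta\to0$ and $np\eta\to0$, then*

$$
\sum_{j\in J}(R_j-1)^2=O_p(np\eta).
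$$

*Proof.* Let $\Delta=\widetilde f/\bar f-1$. Condition on $X_j$, with $X_j\in I$, and let $y$ be either $0$ or $X_j$. In

$$
\widetilde f(y)-\bar f(y)=\frac1n\sum_{i=1}^n\left(K_b(X_i-y)-\bar f(y)\right),
$$

the $j$th summand is a constant of modulus at most $\kappa/b$. The other summands are independent and centered, each with variance at most $\mathbb E[K_b(X_i-y)^2\mid X_j]\le\kappa\bar f(y)/b$. Hence $\mathbb E[\Delta(y)^2\mid X_j]\le\eta^2+\eta$. Summing over $j$, we find that

$$
Q=\sum_{j\in J}\left(\Delta(0)^2+\Delta(X_j)^2\right)\qquad\text{satisfies}\qquad\mathbb E[Q]\le2np(\eta^2+\eta).
$$

By Markov's inequality $Q=O_p(np\eta)$, so $Q\le1/4$ with probability tending to one. On that event $1+\Delta(X_j)\ge1/2$ for every $j\in J$, and therefore

$$
\sum_{j\in J}(R_j-1)^2=\sum_{j\in J}\left(\frac{\Delta(0)-\Delta(X_j)}{1+\Delta(X_j)}\right)^2\le8Q.\qquad\square
$$

*Proof of Lemma 1.2.* Differentiating $\bar f(y)=\int K(u)f(y+bu)\,\mathrm du$ under the integral shows that $\bar f,\bar f',\bar f''$ converge to $f,f',f''$ uniformly on a fixed neighborhood of $0$. Since $f(0)>0$, it follows that, uniformly on $I$,

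$$
\bar f\to f(0)\qquad\text{and}\qquad r''\to0,\quad\text{where } r=f/\bar f. \tag{2}
$$

Taylor's formula and the symmetry of $K$ now give

$$
\mathbb E[f^*(0)]=\bar f(0)\int K(u)\,r(hu)\,\mathrm du=\bar f(0)r(0)+o(h^2)=f(0)+o(h^2). \tag{3}
$$

As $nh^5=O(1)$, the bias is $o\big((nh)^{-1/2}\big)$. Next, by (2),

$$
\mathbb E\Big[\sum_j w_j^2\Big]=\int K(u)^2f(hu)\frac{\bar f(0)^2}{\bar f(hu)^2}\,\mathrm du\longrightarrow f(0)\|K\|_2^2, \tag{4}
$$

while $\sum_j(\mathbb E[w_j])^2=h\,(\mathbb E[f^*(0)])^2\to0$. Thus the $w_j$ are independent, they are bounded by a constant times $(nh)^{-1/2}\to0$, and the variance of their sum tends to $f(0)\|K\|_2^2$. By Lindeberg's theorem [1, Theorem 27.2], the centered sum of such an array converges in law to the centered normal distribution with that variance. With (1) and (3), this proves the lemma. $\square$

*Proof of Theorem 1.1.* We have $p=O(h)$ and, by (2), $m\to f(0)>0$. Hence $\eta=O(1/(nb))\to0$ and $np\eta=O(h/b)\to0$. By (1), the Cauchy–Schwarz inequality, (4) and Proposition 4.1,

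$$
nh\left(\widehat f(0)-f^*(0)\right)^2\le\sum_{j\in J}w_j^2\ \sum_{j\in J}(R_j-1)^2=O_p(1)\,O_p(h/b).\qquad\square
$$

This completes the proof of Theorem 1.3.

## 5. Appendix

Read literally at a zero of $f$, the theorem of [4] asserts that $n^{2/5}\widehat f(x)\to0$ in probability. At such a point $f'(x)=0$ and $f''(x)\ge0$. The assertion is always false when $f''(x)>0$. When $f''(x)=0$, it holds for kernels of bounded variation, but not for every kernel allowed by (K1) and (K2).

**Proposition 5.1.** *Let $h_1=cn^{-1/5}$ and $h_0=cn^{-\alpha}$, with $c>0$ and $0<\alpha<1/5$. Assume (K1) and (K2), and let $f$ be twice continuously differentiable near $x$, with $f(x)=0$.*

*(a) If $f''(x)>0$, then $n^{2/5}\widehat f(x)\to c^2\sigma_K^2f''(x)/2>0$ in probability.*

*(b) If $f''(x)=0$ and $K$ has bounded variation, then $n^{2/5}\widehat f(x)\to0$ in probability.*

*(c) There exist such $K$ and $f$, with $f''(x)=0$, for which $n^{2/5}\widehat f(x)$ does not tend to zero in probability.*

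*Proof.* We keep the notation of Section 4.

(a) Here $f(t)\sim\lambda t^2$ as $t\to0$, with $\lambda=f''(0)/2$. So $p=O(h^3)$, and $\bar f\sim\lambda\sigma_K^2b^2$ uniformly on $I$. Hence $\eta=O(1/(nb^3))\to0$ and $np\eta=O(h^3/b^3)\to0$. By Proposition 4.1, the ratios $\widetilde f(0)/\widetilde f(X_j)=R_j\bar f(0)/\bar f(X_j)$ tend to one in probability, uniformly in $j\in J$. Therefore

$$
\widehat f(0)=(1+o_p(1))\,\frac1n\sum_jK_h(X_j).
$$

This average has mean asymptotic to $\lambda\sigma_K^2h^2$ and variance $O(h/n)=o(h^4)$, which proves (a).

(b) Take $n$ so large that $4h\le b$. We may assume $p>0$, since otherwise $\widehat f(0)=0$ almost surely. Let $\varepsilon=\sup_{|t|\le2b}|f''(t)|$, so that $\varepsilon\to0$ and $p\le\varepsilon h^3$. Let $V$ be the total variation of $K$, and let $\kappa_0=\inf_{|u|\le1/2}K(u)>0$.

Fix $y\in I$. For $|t|\le b$ we have $f(t)-2f(t+y)+f(t+2y)\le\varepsilon h^2$. Since $f\ge0$, this gives $f(t)\le2f(t+y)+\varepsilon h^2$, a discrete form of Glaeser's inequality [3]. The function $g(t)=(K_b(t)-K_b(t-y))_+$ satisfies $g\le K_b$ and $\int g\le Vh/b$. Hence

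$$
\bar f(0)\le\bar f(y)+\int gf\le3\bar f(y)+\varepsilon Vh^3/b.
$$

Also $\bar f(y)\ge\kappa_0p/b$, and so

$$
\int_IK_h(y)f(y)\frac{\bar f(0)}{\bar f(y)}\,\mathrm dy\le\frac{\kappa p}h\left(3+\frac{\varepsilon Vh^3}{\kappa_0p}\right)=o(h^2). \tag{5}
$$

Next we use a weighted form of the binomial bound in [4, Lemma 5.2]. Put $Z_i=K((X_i-y)/b)$ and $S=Z_2+\dots+Z_n$. By independence and exchangeability, with $0/0=0$,

$$
nb\bar f(y)\,\mathbb E\left[\frac1{\kappa+S}\right]=n\,\mathbb E\left[\frac{Z_1}{\kappa+S}\right]\le n\,\mathbb E\left[\frac{Z_1}{Z_1+S}\right]\le1.
$$

Given $X_1=y$, we have $nb\widetilde f(X_1)=K(0)+S\ge(\kappa+S)K(0)/\kappa$. Thus

$$
\mathbb E\big[1/\widetilde f(X_1)\mid X_1=y\big]\le\frac{\kappa}{K(0)\bar f(y)}.
$$

By (5), the factor $A=n^{-1}\sum_jK_h(X_j)/\widetilde f(X_j)$ then satisfies $\bar f(0)\,\mathbb E[A]=o(h^2)$. Markov's inequality, applied to $A$ and to $\widetilde f(0)$, gives $\widehat f(0)=\widetilde f(0)A=o_p(h^2)$.

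(c) Let $a_k$ and $b_k$ be the values of $h$ and $b$ at sample size $n_k$, and put $\rho_k=a_k/b_k$. Choose $n_k$ increasing so fast that $b_1<1$, $\sum_k2a_k^3<1$, $n_ka_k^3/k\to\infty$, $n_kb_{k+1}\to0$ and

$$
(k+1)^3\rho_k\le1,\qquad(k+2)\rho_{k+1}<\rho_k/2,\qquad8b_{k+1}<a_k.
$$

Call *level $k$* the $k+1$ intervals of length $a_k/4$ that make up

$$
C_k=\left[\frac{a_k}4,\frac{a_k}2\right]\qquad\text{and}\qquad D_k=\bigcup_{l=1}^k\left[b_k-la_k,\ b_k-la_k+\frac{a_k}4\right].
$$

Fix a smooth density $\varphi$ supported in $[0,1/4]$. On each interval of level $k$, let $f$ be a translate of $k^{-1}a_k^2\varphi(\cdot/a_k)$, which has mass $a_k^3/k$. Put the remaining mass in a smooth bump on $[-3,-2]$. On level $k$ we have $f^{(i)}=O(a_k^{2-i}/k)$ for $i=0,1,2$, so $f$ is twice continuously differentiable and $f(0)=f''(0)=0$. With $\gamma$ a normalizing constant, set

$$
K(u)=\gamma\big((1-|u|)_++\mathbf 1_T(|u|)\big),\qquad T=\bigcup_kD_k/b_k.
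$$

This kernel satisfies (K1) and (K2).

Take $n=n_k$. The levels below $k$ lie beyond $2b_k$. With probability tending to one, the levels above $k$ contain no observation. So only the $M$ observations in $C_k$ and the $N$ observations in $D_k$ matter. In probability, $M\sim na_k^3/k$ and $N\sim na_k^3$.

By the definition of $T$, $nb_k\widetilde f(0)\ge\gamma N$. On the other hand, if $X_j\in C_k$ and $X_i\in D_k$, then almost surely $(X_i-X_j)/b_k$ lies in $[1-l\rho_k-\rho_k/2,\,1-l\rho_k)$ for some $1\le l\le k$. These intervals miss $T$, and $K\le\gamma(k+1)\rho_k$ on them. Hence $nb_k\widetilde f(X_j)\le\gamma\big(2M+(k+1)\rho_kN\big)$. Since $K(X_j/a_k)\ge\gamma/2$ and $k(k+1)\rho_k\to0$, with probability tending to one

$$
\widehat f(0)\ge\frac{\gamma M}{2na_k}\cdot\frac N{2M+(k+1)\rho_kN}=\frac\gamma4a_k^2\,(1+o_p(1)).
$$

As $n^{2/5}a_k^2=c^2$, this proves (c). $\square$

## References

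[1] P. Billingsley, *Probability and Measure*, 3rd edition. Wiley, New York (1995).

[2] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins, Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21** (2018) C1–C68.

[3] G. Glaeser, Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13** (1963) 203–210.

[4] N.W. Hengartner and É. Matzner-Løber, Asymptotic unbiased density estimators. *ESAIM: PS* **13** (2009) 1–14.

[5] N. Hengartner, E. Matzner-Løber, L. Rouvière and T. Burr, Multiplicative bias corrected nonparametric smoothers. arXiv:0908.0128.

[6] N.L. Hjort and I.K. Glad, Nonparametric density estimation with a parametric start. *Ann. Statist.* **23** (1995) 882–904.

[7] M.C. Jones, O. Linton and J.P. Nielsen, A simple bias reduction method for density estimation. *Biometrika* **82** (1995) 327–338.

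[8] O. Linton and J.P. Nielsen, A multiplicative bias reduction method for nonparametric regression. *Statist. Probab. Lett.* **19** (1994) 181–187.

[9] W. Stute, A law of the logarithm for kernel density estimators. *Ann. Probab.* **10** (1982) 414–422.

[10] M.P. Wand and M.C. Jones, *Kernel Smoothing*. Chapman and Hall, London (1995).
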